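\documentclass[12pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,twoside,left=3cm,right=2.8cm,top=3.1cm,bottom=2.3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title[The strengthened Pr\'ekopa--Leindler inequality]
{An elementary proof of the strengthened Pr\'ekopa--Leindler inequality
for even strongly log-concave functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cordero-Erausquin, Livshyts and Rotem showed that the
Pr\'ekopa--Leindler inequality for $e^{-f}$ and $e^{-g}$ remains true
with the weight $e^{c|x|^2/2}$, provided that $f-c|x|^2$ and $g-c|x|^2$
are even and convex. We give a short proof of their theorem which uses
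only the classical Pr\'ekopa--Leindler inequality. The midpoint case
follows by symmetrizing a product function on $\RR^{2n}$ twice, and the
general case follows by bisection. No differentiation, approximation or
mass transport is involved. In the midpoint case, the argument also
covers even potentials with a common even convex modulus of convexity
that need not be quadratic.
\end{abstract}
\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

The Pr\'ekopa--Leindler inequality
\cite{Prekopa1971,Prekopa1973,Leindler1972} turns a pointwise convexity
estimate into an estimate between integrals. Let $0\le t\le1$, and let
$f,g,h:\RR^n\to(-\infty,\infty]$ be Lebesgue measurable functions with
\begin{equation}\label{eq:hyp}
h((1-t)x+ty)\le(1-t)f(x)+tg(y)
\qquad\text{for all }x,y\in\RR^n.
\end{equation}
The inequality asserts that
\begin{equation}\label{eq:PL}
\int e^{-h}\ge\left(\int e^{-f}\right)^{1-t}\left(\int e^{-g}\right)^{t}.
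\end{equation}
Here and below, integrals are taken over the whole space with respect to
Lebesgue measure and may be infinite. We use the conventions
$0\cdot\infty=0$ and $0^0=1$.

Adding the same convex function to $f$, $g$ and $h$ preserves
\eqref{eq:hyp}, so any log-concave weight can be inserted in
\eqref{eq:PL}. Cordero-Erausquin, Livshyts and Rotem
\cite[Theorem 1.1]{CLR} discovered that symmetry and strong convexity
make room for a log-\emph{convex} weight.

\begin{theorem}[\cite{CLR}]\label{thm:main}
Let $c>0$ and $0\le t\le1$. Suppose that the measurable functions
$f,g,h:\RR^n\to(-\infty,\infty]$ satisfy \eqref{eq:hyp}, and that
$f-c|x|^2$ and $g-c|x|^2$ are even and convex. Then
\[
\int e^{-h+\frac c2|x|^2}
\ge
\left(\int e^{-f+\frac c2|x|^2}\right)^{1-t}
\left(\int e^{-g+\frac c2|x|^2}\right)^{t}.
\]
\end{theorem}

The proof in \cite{CLR} is local. After a reduction to smooth
potentials, the second variation of the Legendre transform is used to
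differentiate the weighted integral twice along the inf-convolution of
$f$ and $g$. The sign of the second derivative is then supplied by an
improved Brascamp--Lieb variance inequality for even functions. That
inequality is derived from the classical variance inequality, either
through an elliptic equation and Bochner's formula or through a rotation
trick.

Two other methods give closely related improvements under symmetry.
Aishwarya and Li \cite{AL} prove an improved convexity of entropy for
even strongly log-concave measures, using Brenier maps, Caffarelli's
contraction theorem and the Gaussian Poincar\'e inequality. Milman,
Nakamura and Tsuji \cite{MNT1,MNT2} reduce inequalities of this type to
inequalities between matrices, by means of a Gaussian saturation theorem
for centered log-concave functions.

The purpose of this note is to show that Theorem \ref{thm:main} needs
nothing beyond \eqref{eq:PL} itself. In Section \ref{sec:midpoint} we
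treat the case $t=\frac12$, in the following form.

\begin{theorem}\label{thm:midpoint}
Let $\omega:\RR^n\to[0,\infty)$ and $F,G:\RR^n\to(-\infty,\infty]$ be
even convex functions, and let $H:\RR^n\to(-\infty,\infty]$ be
measurable. Assume that for all $x,w\in\RR^n$,
\begin{equation}\label{eq:modulus}
\begin{aligned}
F(x+w)+F(x-w)&\ge2F(x)+\omega(w),\\
G(x+w)+G(x-w)&\ge2G(x)+\omega(w),
\end{aligned}
\end{equation}
and
\begin{equation}\label{eq:H}
2H(x)\le F(x+w)+G(x-w)+\omega(w).
\end{equation}
Then
\[
\int e^{-F}\int e^{-G}\le\left(\int e^{-H}\right)^2 .
\]
\end{theorem}

The classical inequality would require \eqref{eq:H} without the term
$\omega(w)$. For Theorem \ref{thm:main} we only need $\omega(w)=c|w|^2$,
and the reader may keep this case in mind. Other moduli come at no extra
cost. For instance, if $2\le p<\infty$ and both $F-\|x\|_p^p$ and
$G-\|x\|_p^p$ are even and convex, then \eqref{eq:modulus} holds with
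$\omega(w)=2\|w\|_p^p$ by Clarkson's inequality.

To prove Theorem \ref{thm:midpoint}, we symmetrize the function
$e^{-F(x)-G(y)}$ on $\RR^n\times\RR^n$, first about the diagonal
$\{x=y\}$ and then about the subspace $\{y=0\}$. Neither operation
decreases the integral, and the outcome lies below $e^{-H(x)-H(y)}$.

The ingredients are classical. Doubling the variables and passing to
their sum and difference is the rotation trick of Brascamp and Lieb
\cite{BL1975}. It is applied to variances in \cite[Appendix]{CE} and in
\cite[Section 7]{CLR}, and the latter argument was the starting point of
this note. The symmetrization is a functional form of fiber
symmetrization, a variant of Steiner's; see \cite{BGG}. Using central
symmetry to compare opposite sections is also familiar from Meyer and
Pajor's proof of the Blaschke--Santal\'o inequality \cite{MP}. What we
add is the second symmetrization, which lets the rotation trick act on
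the integrals themselves rather than on their second derivatives.

Finally, in Section \ref{sec:general} we pass from $t=\frac12$ to all
$t$. This rests on the standard fact, going back to Jensen
\cite{Jensen}, that a midpoint convex function which is bounded above is
convex. We include the few lines that are needed.

\section{Preliminaries}\label{sec:preliminaries}

We use three elementary facts about convex functions with values in
$(-\infty,\infty]$. Such a function is Lebesgue measurable, since its
sublevel sets are convex. If it is even, then it is minimal at the
origin. If $\Phi(x,w)$ is jointly convex and bounded below, then
$x\mapsto\inf_w\Phi(x,w)$ is convex.

Both symmetrizations are instances of the next lemma, which is
\eqref{eq:PL} for a function and its reflection.

\begin{lemma}\label{lem:sym}
Let $\phi,\psi:\RR^n\to(-\infty,\infty]$ be measurable, and assume that
\[
2\psi(v)\le\phi(w+v)+\phi(w-v)
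\qquad\text{for all }v,w\in\RR^n.
\]
Then $\int e^{-\phi}\le\int e^{-\psi}$.
\end{lemma}

\begin{proof}
With $v=\frac{x+y}2$ and $w=\frac{x-y}2$ the assumption reads
$\psi\left(\frac{x+y}2\right)\le\frac12\phi(x)+\frac12\phi(-y)$. Apply
\eqref{eq:PL} with $t=\frac12$, and note that $e^{-\phi(y)}$ and
$e^{-\phi(-y)}$ have the same integral.
\end{proof}

\section{Two symmetrizations}\label{sec:midpoint}

In this section we prove the midpoint inequality.

\begin{proof}[Proof of Theorem \ref{thm:midpoint}]
Define
\[
P(x,w)=\frac{F(x+w)+G(x-w)}2,
\qquad
\Psi(x,y)=\inf_{w\in\RR^n}\bigl(P(x,w)+P(y,w)\bigr).
\]
The function $P$ is even and convex on $\RR^{2n}$, and so it is bounded
below. Hence $\Psi$ is convex. In particular, $\Psi$ and its
restrictions to affine subspaces are measurable. We will show that
\begin{equation}\label{eq:chain}
\iint e^{-F(x)-G(y)}\dd x\dd y
\le\iint e^{-\Psi(x,y)}\dd x\dd y
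\le\iint e^{-H(x)-H(y)}\dd x\dd y .
\end{equation}

\medskip
\noindent\textbf{Step 1: symmetrization about $\{x=y\}$.}
Fix $u\in\RR^n$ and put $\phi(v)=F(u+v)+G(u-v)$. Regrouping the four
terms, we see that for all $v,w$,
\[
\phi(w+v)+\phi(w-v)=2P(u+v,w)+2P(u-v,w)\ge2\Psi(u+v,u-v).
\]
By Lemma \ref{lem:sym},
\[
\int e^{-F(u+v)-G(u-v)}\dd v\le\int e^{-\Psi(u+v,u-v)}\dd v .
\]
Integrate over $u$ and substitute $x=u+v$, $y=u-v$ on both sides. This
gives the first inequality in \eqref{eq:chain}.

\medskip
\noindent\textbf{Step 2: symmetrization about $\{y=0\}$.}
By \eqref{eq:modulus}, and since $\omega$ is even and convex, for all
$x,a,p,b\in\RR^n$ we have
\begin{equation}\label{eq:P}
\begin{aligned}
P(x+p,a+b)+P(x-p,a-b)
&\ge2P(x,a)+\frac{\omega(p+b)+\omega(p-b)}2\\
&\ge2P(x,a)+\omega(b).
\end{aligned}
\end{equation}
We claim that for all $x,y,p\in\RR^n$,
\begin{equation}\label{eq:key}
\Psi(x,p+y)+\Psi(x,p-y)\ge2H(x)+2H(y).
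\end{equation}
Take arbitrary competitors in the two infima on the left, and write them
as $a+b$ and $a-b$ respectively. Using \eqref{eq:P} twice, and the
evenness of $P$, we get
\begin{align*}
P(x,a+b)+P(x,a-b)&\ge2P(x,a)+\omega(b),\\
P(p+y,a+b)+P(p-y,a-b)&=P(y+p,b+a)+P(y-p,b-a)\\
&\ge2P(y,b)+\omega(a).
\end{align*}
The two lower bounds add up to
\[
\bigl(2P(x,a)+\omega(a)\bigr)+\bigl(2P(y,b)+\omega(b)\bigr),
\]
which is at least $2H(x)+2H(y)$ by \eqref{eq:H}. Taking the infimum over
$a$ and $b$ proves \eqref{eq:key}.

For fixed $x$, inequality \eqref{eq:key} is the assumption of Lemma
\ref{lem:sym} for $\phi(y)=\Psi(x,y)$ and $\psi(y)=H(x)+H(y)$. Therefore
\[
\int e^{-\Psi(x,y)}\dd y\le\int e^{-H(x)-H(y)}\dd y .
\]
Integrating over $x$ gives the second inequality in \eqref{eq:chain}.
\end{proof}

\begin{remark}
The evenness of $F$ and $G$ enters through the identity
$P(p-y,a-b)=P(y-p,b-a)$, which exchanges the roles of $a$ and $b$. It
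cannot simply be dropped. For $z\ne0$, the functions $F(x)=|x-z|^2$,
$G(x)=|x+z|^2$ and $H(x)=|x|^2+\frac12|z|^2$ satisfy \eqref{eq:modulus}
and \eqref{eq:H} with $\omega(w)=2|w|^2$, and the conclusion fails.
\end{remark}

\section{From the midpoint to the general case}\label{sec:general}

It remains to apply Theorem \ref{thm:midpoint} along the inf-convolution
of $f$ and $g$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
The cases $t=0,1$ are immediate, so let $0<t<1$. Write
$\tilde f=f-c|x|^2$ and $\tilde g=g-c|x|^2$. These functions are even
and convex, hence bounded below, so both integrals on the right-hand
side of the theorem are finite. We may assume that both are positive.

For $0\le s\le1$ define
\[
f_s(z)=\inf_{(1-s)x+sy=z}\bigl((1-s)f(x)+sg(y)\bigr),
\qquad
\alpha(s)=\int e^{-f_s+\frac c2|x|^2}.
\]
Then $f_0=f$, $f_1=g$, and $h\le f_t$ by \eqref{eq:hyp}. It therefore
suffices to prove that $\alpha(t)\ge\alpha(0)^{1-t}\alpha(1)^t$.

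\medskip
\noindent\textbf{Step 1: $\log\alpha$ is midpoint concave.}
Substituting $x=z-sw$ and $y=z+(1-s)w$ gives
\[
f_s(z)-c|z|^2
=\inf_{w}\Bigl((1-s)\tilde f(z-sw)+s\tilde g(z+(1-s)w)+cs(1-s)|w|^2\Bigr).
\]
Thus $f_s-c|z|^2$ is even, convex and bounded below, and
$\alpha(s)<\infty$.

Let $0\le r<s\le1$ and $m=\frac{r+s}2$. For all $z,z'\in\RR^n$ we have
\begin{equation}\label{eq:joint}
2f_m\left(\frac{z+z'}2\right)\le f_r(z)+f_s(z').
\end{equation}
Indeed, given $z=(1-r)x+ry$ and $z'=(1-s)x'+sy'$, use the points
\[
\frac{(1-r)x+(1-s)x'}{2(1-m)}
\qquad\text{and}\qquad
\frac{ry+sy'}{2m}
\]
as competitors in the definition of $f_m\left(\frac{z+z'}2\right)$, and
apply the convexity of $f$ and $g$.

Now set
\[
F=f_r-\frac c2|x|^2,\qquad G=f_s-\frac c2|x|^2,\qquad
H=f_m-\frac c2|x|^2,\qquad\omega(w)=c|w|^2 .
\]
The functions $F-\frac c2|x|^2$ and $G-\frac c2|x|^2$ are even and
convex, so the parallelogram law gives \eqref{eq:modulus}. The same law
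turns \eqref{eq:joint}, with $z=x+w$ and $z'=x-w$, into \eqref{eq:H}.
Theorem \ref{thm:midpoint} yields
\begin{equation}\label{eq:mid}
\alpha(r)\alpha(s)\le\alpha\left(\frac{r+s}2\right)^2 .
\end{equation}

\medskip
\noindent\textbf{Step 2: bisection.}
By \eqref{eq:PL}, for every $s\in[0,1]$,
\[
\alpha(s)\ge\int e^{-f_s}\ge\min\left\{\int e^{-f},\int e^{-g}\right\}>0 .
\]
Hence the function
\[
D(s)=(1-s)\log\alpha(0)+s\log\alpha(1)-\log\alpha(s)
\]
has a finite supremum $M$ on $[0,1]$. It vanishes at $0$ and at $1$, and
it is midpoint convex by \eqref{eq:mid}. Every $s\in[0,1]$ is the
midpoint of $0$ and $2s$, if $s\le\frac12$, or of $2s-1$ and $1$, if
$s\ge\frac12$. In either case $D(s)\le M/2$. It follows that $M\le M/2$,
that is, $M\le0$. In particular $D(t)\le0$, which is the required
inequality.
\end{proof}

\end{document}
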